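# The Approximability of Labeling and Cut Packing Beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *graph labeling problem*, every node of a graph has $k$ attributes, some with prescribed values. The other values must be chosen so that the largest number of attributes changing across an edge is small. Rabani, Schulman and Swamy approximated this problem within $O(\log^2 k)$ on trees. On general graphs a ratio of $k$ is trivial.

We prove that the trivial ratio is optimal up to a constant factor, unless P = NP. For every fixed $k>6$, it is NP-hard to distinguish cost at most $1$ from cost at least $k/6$, even with binary attributes. The same holds for *multicut packing*.

For *label extension*, where nodes are prelabeled fully or not at all, we find a labeling of cost $O(\sqrt{k\cdot OPT})$ on any graph. This is also optimal up to a constant factor unless P = NP, so the best achievable ratio is $\Theta(\sqrt k)$.

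Finally, we give $O(\log^2 k)$-approximation algorithms for graph labeling and multicut packing on every class of graphs that excludes a fixed minor.

## 1 Introduction

**Problem definition and motivation.** Suppose that the nodes of a graph are items and its edges join similar items. Each item is to be described by a string of $k$ attributes, of which some are known. We want to complete the descriptions so that no two similar items receive very different strings.

Rabani, Schulman and Swamy [12] introduced this min-max problem, together with the more general problem of packing $k$ multicuts with small congestion. On trees they approximated both within $O(\log^2 k)$. They also obtained a constant ratio for label extension, by proving a discrete form of a Lipschitz extension theorem of Matoušek [10].

These guarantees do not depend on the number of nodes $n$, whereas the guarantees in [12] for general graphs do. This raises the question of how far beyond trees a good guarantee in terms of $k$ alone can be pushed. An encouraging sign came from Barman and Chawla [3], who achieved a constant ratio on all graphs for packing multiway cuts. In labeling terms, this is the case where each value of each attribute is prescribed at a single node. Their result does not cover graph labeling or label extension.

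**Our results.** We determine, up to constant factors, the best ratio in terms of $k$ for all three problems on general graphs, assuming P ≠ NP.

Our main result (Section 5) is that for every fixed $k>6$ it is NP-hard to distinguish $OPT\le 1$ from $OPT\ge k/6$. This holds for graph labeling with binary attributes, and hence for multicut packing. Thus, even when the $k$ cuts can be made edge-disjoint, an efficient algorithm cannot always avoid putting a constant fraction of them on one edge.

In Section 6 we obtain the whole tradeoff for label extension. A simple algorithm achieves cost $6\sqrt{k\cdot OPT}$. For all fixed integers $c\ge1$ and $k>36^2c$, it is NP-hard to distinguish $OPT\le c$ from $OPT\ge\sqrt{ck}/36$. The same tradeoff holds, with other constants, for edit distance on strings of length at most $k$ over an alphabet of size $k$.

Our reductions run in polynomial time for fixed $k$, with an exponent that grows very fast in $k$. We therefore claim no hardness in terms of $n$. Section 7 does show that the linear programs of [12] have integrality gap at least $k/2$, on graphs where this is $\Omega(\log n/\log\log n)$.

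In Section 8 we round these programs with loss $O(\log^2k)$ on graphs excluding a fixed minor, such as planar graphs. So a minor-closed class either admits ratio $O(\log^2 k)$, or contains all graphs and has threshold $\Theta(k)$.

The hardness proof has two parts. The first is a gap problem about points on a circle (Section 4). In the second, we wrap the circle along closed walks in the hypercube. On a negative instance, a cheap labeling then yields a stable, rotation-invariant rule for aggregating many labels into one. A fixed-point argument finds a distribution on which the output of the rule varies widely. Symmetry then forces two very different outputs on neighboring inputs.

**Related work.** Label extension on trees originates with Ravi and Kececioglu [13]. For graph labeling on general graphs, [12] states a ratio of $O(\log n/\log\log n)$ through a reduction to multiway cut packing. Barman and Chawla [3] point out that this reduction is flawed. Our theorem shows that no reduction can preserve the ratio up to a constant, unless P = NP.

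Retraction to the reflexive 4-cycle is NP-complete [5], which gives hardness of factor 2 for label extension. We know of no stronger published hardness for either labeling problem. Haney et al. [7] use Sperner's lemma to prove integrality gaps for retracting a graph to a cycle. Our fixed-point arguments are high-dimensional relatives of theirs.

Section 4 adapts the recent reduction of OpenAI [11] for independent sets in three-colorable graphs. From that work we take tables of phases, a shortest-path metric on them, sums of tables with graded coefficients, and decoding through Austin's junta theorem [2]. We need arbitrary rotations and arbitrary precision, which the theorem of [11] does not state, so we give a full proof. A tournament argument replaces its alignment lemma.

Studying a gap problem through its aggregation rules is standard in promise constraint satisfaction [4]. Using symmetry to make all influences small is familiar from Friedgut and Kalai [6]. Section 8 uses the partitions of Klein, Plotkin and Rao [8], which Lee and Naor [9] applied to Lipschitz extension into Banach spaces.

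## 2 Problem definition and preliminaries

**The labeling problems.** An instance of *graph labeling* consists of an undirected graph $G=(V,E)$, finite alphabets $\Sigma_1,\dots,\Sigma_k$, and prescribed values for some pairs of a node and an attribute. A solution is a map $f:V\to\Sigma_1\times\dots\times\Sigma_k$ that respects these values. Its cost is $\max_{uv\in E}|f(u)-f(v)|$, where $|a-b|$ denotes Hamming distance. In *label extension*, every node has all or none of its attributes prescribed.

**The multicut packing problem.** Here we are given $k$ sets $M_1,\dots,M_k$ of node pairs. We seek edge sets $F_1,\dots,F_k$ such that deleting $F_i$ separates every pair in $M_i$. The cost is the largest number of these sets that share an edge.

Graph labeling reduces to multicut packing with the same optimum. Let $M_i$ consist of the pairs with different prescribed values of attribute $i$. A labeling gives the sets $F_i$ of edges on which attribute $i$ changes. Conversely, each component of $G-F_i$ contains at most one prescribed value, which can be given to the whole component. This is Lemma 2.1 of [12], whose proof does not need a tree.

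In all these problems the case $OPT=0$ is easy, and every solution costs at most $k$. This gives the trivial ratio $k$.

**Two known theorems.** A Label Cover instance has disjoint question sets $U,U'$, an alphabet $\Lambda$, and a list $Q$ of tests. A test $e$ consists of $u_e\in U$, $u'_e\in U'$ and a map $\pi_e:\Lambda\to\Lambda$. An assignment $\alpha:U\cup U'\to\Lambda$ satisfies $e$ if $\pi_e(\alpha(u_e))=\alpha(u'_e)$. We assume that every question occurs in a test.

THEOREM 2.1 ([1, 14]). *For every $\sigma>0$ there is a finite $\Lambda$ for which it is NP-hard to distinguish satisfiable instances from those in which no assignment satisfies more than a $\sigma$ fraction of the tests.*

Cubes $[0,1]^I$, with $I$ finite, carry the sup norm and the uniform measure.

THEOREM 2.2 (Austin [2, Theorem 1.1]). *For all $L,\varepsilon>0$ there is $J$, independent of $I$, such that every $L$-Lipschitz $F:[0,1]^I\to\mathbb R$ satisfies $\mathbb E\,|F-\mathbb E[F\mid\theta_S]|\le\varepsilon$ for some $S\subseteq I$ with $|S|\le J$.*

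The *spread* of $F$ is $\mathbb E|F(\theta)-F(\theta')|$ for independent $\theta,\theta'$. The *influence* $\mathrm{Inf}_a(F)$ is the same expectation when $\theta'$ is obtained from $\theta$ by resampling only coordinate $a$. Changing $F$ by at most $\varepsilon$ everywhere changes these quantities by at most $2\varepsilon$.

LEMMA 2.3. *Let $F:[0,1]^I\to\mathbb R$ be $L$-Lipschitz.*

*(a) $\mathrm{Inf}_a(F)\le\mathbb E|\partial_aF|$ for all $a$, and $\sum_a\mathrm{Inf}_a(F)\le L$.*

*(b) If $F$ has spread at least $\gamma>0$, then some influence is at least a constant $\tau(L,\gamma)\in(0,1]$ that does not depend on $I$.*

*Proof.* For (a), integrate $\partial_aF$ along lines, and note that $\sum_a|\partial_aF|\le L$ almost everywhere. For (b), apply Theorem 2.2 with $\varepsilon=\gamma/4$. The conditional expectation has spread at least $\gamma/2$. Resampling its coordinates one at a time shows that one of them has influence at least $\gamma/(2J)$. By Jensen's inequality, the influence of this coordinate on $F$ is no smaller. ∎

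## 3 LP relaxations

Sections 7 and 8 use the two relaxations of [12]. In the *assignment LP*, node $v$ receives a probability distribution $x_v^i$ on $\Sigma_i$ for each $i$. This is a point mass whenever the value is prescribed. The objective is to minimize
$$\max_{uv\in E}\ \sum_{i=1}^k\tfrac12\|x^i_u-x^i_v\|_1 .$$
In the *multicut LP*, we choose lengths $x^i_e\ge0$ under which every pair in $M_i$ is at distance at least 1, and we minimize $\max_e\sum_ix^i_e$. As in [12], integrality gaps are measured against the maximum of 1 and the LP value.

## 4 A gap problem on the circle

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance to $0$ in $\mathbb T$. A *phase instance of order $m$* is a finite set $Z$ with a set of triples $(z,z',s)\in Z\times Z\times\mathbb Z_m$.

THEOREM 4.1. *For all fixed positive integers $m,L,C$, it is NP-hard to distinguish the following phase instances of order $m$.*

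- *Positive: some $\phi:Z\to\mathbb T$ satisfies $\|\phi(z')-\phi(z)-s/m\|\le1/L$ for every triple $(z,z',s)$.*
- *Negative: every $C$-coloring of $Z$ has a color class that, for every $s\in\mathbb Z_m$, contains both $z$ and $z'$ of some triple $(z,z',s)$.*

**The constants.** Put
$$\tau=\tfrac12\tau(L,C^{-2}),\qquad h=\lceil 8L/\tau\rceil,\qquad b=4CL/\tau,\qquad \delta=\min\{\tau/8,\,1/(2C^2)\}.$$
Let $N_h=1$ and $\beta_{h-1}=1/b$. For $i=h-1,\dots,1$, define
$$M_{i+1}=\lceil 2N_{i+1}/\beta_i^2\rceil,\qquad N_i=N_{i+1}M_{i+1},\qquad \beta_{i-1}=\frac{\beta_i^2}{4}\,(b+1)^{-4N_i/\beta_i^2}\prod_{j=i+1}^hM_j^{-N_j}.$$
Set $N=N_1$ and $\beta=\beta_0$. Choose an integer $r>2^{N+3}/\beta^2$ and a multiple $R$ of $m$ with $R\ge 2LN/\delta$. We reduce from Label Cover with $\sigma=\beta^2/(8r)$. All these constants are fixed before $\Lambda$.

**The construction.** A *term* is a tuple $w\in(U\cup U')^r$ together with a table $\theta:\Lambda^r\to\mathbb T$. An *expression* is a sequence of $N$ terms.

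Let $e=(e_1,\dots,e_r)\in Q^r$ and $S\subseteq[r]$. The tuple $w(e,S)$ has $u_{e_i}$ in positions $i\in S$ and $u'_{e_i}$ elsewhere. The map $\pi_{e,S}:\Lambda^r\to\Lambda^r$ applies $\pi_{e_i}$ in the positions outside $S$. The map $\rho_{e,S}$ applies $\pi_{e_i}$ in the positions inside $S$. Thus $\rho_{e,S}\circ\pi_{e,S}=\pi_{e,\emptyset}$.

An expression $z$ *lies over* $e$ if its terms have the form $(w(e,S_j),\theta_j)$. Its *lift* is then
$$z^e=\sum_{j=1}^N\theta_j\circ\pi_{e,S_j}:\Lambda^r\to\mathbb T .$$

Let $Z$ be the set of expressions whose table entries are multiples of $1/R$. Whenever $z,z'\in Z$ lie over a common $e$, join them by a link of length $\|z^e-z'^e\|_\infty$. Let $\mathrm{dist}$ denote shortest-path distance along links, which may be zero or infinite.

Let $z+s$ be the result of adding $s/m$ to all entries of the first table of $z$. The triples are all $(z,z',s)$ with $\mathrm{dist}(z+s,z')\le1/L$. The construction takes polynomial time.

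*Proof of Theorem 4.1.*

**Completeness.** Given a satisfying assignment $\alpha$, let $\phi(z)$ be the sum of $\theta(\alpha(w))$ over the terms $(w,\theta)$ of $z$. If $z$ lies over $e$, then $\phi(z)=z^e(\alpha(u_{e_1}),\dots,\alpha(u_{e_r}))$. So $\phi$ does not expand any link. Since $\phi(z+s)=\phi(z)+s/m$, the instance is positive.

**Soundness.** Suppose that the instance is not negative. We will satisfy more than a $\sigma$ fraction of the tests.

There is a $C$-coloring in which every class $A$ misses some shift $s_A$. Define $F_A(z)=\min\{1,L\cdot\mathrm{dist}(z,A)\}$. Then
$$F_A(z)=0\quad\text{and}\quad F_A(z+s_A)=1\qquad\text{for all }z\in A.\tag{1}$$
Extend $F_A$ to all expressions by first rounding table entries down to multiples of $1/R$. For expressions over a common $e$, we have
$$|F_A(z)-F_A(z')|\le L\|z^e-z'^e\|_\infty+\delta.\tag{2}$$

The additive error can be removed as follows. Suppose that a bounded function satisfies $|H(x)-H(y)|\le L\,d(x,y)+\delta$ for a pseudometric $d$. Then its *smoothing* $x\mapsto\inf_y(H(y)+L\,d(x,y))$ is $L$-Lipschitz and within $\delta$ of $H$.

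**Step 1: a random tournament.** Fix $e\in Q^r$. Take a rooted tree with leaves at level 1 and root at level $h$, in which a node at level $i\ge2$ has $M_i$ children. It has $N_i$ nodes at level $i$.

Each node has an independent random *variable*. For a leaf $j$, this is a uniform $S_j\subseteq[r]$ together with a uniform $\theta_j\in[0,1]^{\Lambda^r}$. For an internal node, it is a uniformly chosen child. Following the choices down from a node $v$ leads to a leaf $\mathrm{win}(v)$. The winner of the root is the *champion*.

Let $t_j$ be the number of nodes won by leaf $j$, divided by $h$. Let $z$ be the expression with terms $(w(e,S_j),\,t_j\theta_j\bmod 1)$. The champion has coefficient 1, and
$$z^e=\frac1h\sum_v\theta_{\mathrm{win}(v)}\circ\pi_{e,S_{\mathrm{win}(v)}}\pmod 1.\tag{3}$$

Let $H_A$ denote $F_A(z)$ as a function of the champion's table, with everything else fixed. For some class $A$, the rounding of $z$ lies in $A$ with probability at least $1/C$ over this table.

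Adding $s_A/m$ to the table modulo 1 preserves its distribution and commutes with rounding. It also has the same effect on the lift as adding $s_A/m$ to the first table. By (1), $H_A$ therefore takes each of the values 0 and 1 with probability at least $1/C$.

The smoothing of $H_A$ has spread at least $2C^{-2}-2\delta\ge C^{-2}$. Lemma 2.3(b) gives $a\in\Lambda^r$ with $\mathrm{Inf}_a(H_A)\ge2\tau-2\delta\ge\tau$.

*Select* the first pair $(A,a)$ with $\mathrm{Inf}_a(H_A)\ge\tau$, in some fixed order. The selection does not depend on the champion's table, and it depends on $e$ only through the tuples $w(e,S_j)$. Define the *verdict* to be $\lambda=\rho_{e,S}(a)$, where $S$ is the champion's set. For $0\le i<h$, put
$$p_i=\mathbb E\Big[\max_y\Pr[\lambda=y\mid\text{variables at levels}\le i]\Big].$$
Steps 2–4 show that $p_i\ge\beta_i$.

**Step 2: an unchosen node has little effect.** Let $v$ be a node that its parent does not choose. We claim that $\lambda$ takes at most $b$ values when the variable of $v$ varies and all other variables stay fixed.

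The champion and its set do not change. In (3), only the summand of $v$ changes, and it stays within $[0,1/h]$. By (2), each $H_A$ changes by at most $L/h+\delta\le\tau/4$.

Fix one reference value of the variable. Every pair $(A,a)$ that is ever selected has influence at least $\tau/2$ for the reference function $H_A$, and at least $\tau/4$ for its smoothing. By Lemma 2.3(a), there are at most $C\cdot4L/\tau=b$ such pairs.

**Step 3: $p_{h-1}\ge1/b$.** Call the winners of the root's children the *finalists*. Fix everything except the root's choice and the finalists' tables. Let $z^-$ be the expression in which all finalists have coefficient $1-1/h$, so that the root's summand is dropped from (3). Let $G_A$ be the smoothing of $F_A(z^-)$, as a function of all the finalists' tables, for the pseudometric
$$d(\theta,\theta')=\Big\|\sum_{j\text{ finalist}}(\theta_j-\theta'_j)\circ\pi_{e,S_j}\Big\|_\infty .$$
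The sum here is taken in $\mathbb R$.

Let $(A_j,a_j)$ and $\lambda_j$ be the selection and the verdict when finalist $j$ is the champion. They do not depend on $\theta_j$. As in Step 2, coordinate $a_j$ has influence at least $\tau/4$ on $\theta_j\mapsto G_{A_j}$. Lemma 2.3(a) gives
$$\mathbb E\sum_{j\text{ finalist}}|\partial_{j,a_j}G_{A_j}|\ge M_h\tau/4.\tag{4}$$

Now fix a point at which all the $G_A$ are differentiable. Consider a group of finalists with a common $A_j=A$ and distinct verdicts. For any $a\in\Lambda^r$, the equation $\pi_{e,S_j}(a)=a_j$ implies $\lambda_j=\pi_{e,\emptyset}(a)$, so it holds for at most one member of the group.

Hence a direction with entries $\pm1$ at the group's coordinates $(j,a_j)$, and zeros elsewhere, has $d$-length at most 1. The group therefore contributes at most $L$ to the sum in (4).

If the most common verdict is shared by $X$ finalists, then the finalists can be split into at most $CX$ such groups. So (4) gives $\mathbb E[X]/M_h\ge\tau/(4CL)=1/b$, as required.

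**Step 4: $p_i\ge\beta_i$ implies $p_{i-1}\ge\beta_{i-1}$.** Run two tournaments that share the variables at levels at most $i$ and are independent above. Their verdicts $\lambda,\lambda'$ agree with probability at least $\beta_i^2$. The probability that some node at level $i+1$ makes the same choice in both is at most $N_{i+1}/M_{i+1}\le\beta_i^2/2$.

We can thus fix both sets of choices above level $i$ so that they differ at every node of level $i+1$ and $\Pr[\lambda=\lambda']\ge\beta_i^2/2$. Put $q=\beta_i^2/4$. With probability at least $q$ over the variables below level $i$, the conditional probability of agreement is at least $q$. Fix such values.

Let $Y=\lambda$ if $\lambda=\lambda'$, and $Y=\bot$ otherwise. This is a function of the independent variables $\xi_1,\dots,\xi_{N_i}$ at level $i$. Every node at level $i$ is unchosen in at least one of the two tournaments. By Step 2, $Y$ takes at most $b+1$ values when one $\xi_j$ varies. The chain rule and independence bound its Shannon entropy:
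$$\mathrm{Ent}(Y)=\sum_jI(Y;\xi_j\mid\xi_{<j})\le\sum_jI(Y;\xi_j\mid\xi_{\ne j})\le N_i\log(b+1).$$

Since $\Pr[Y\ne\bot]\ge q$, some value other than $\bot$ has probability at least $(b+1)^{-N_i/q}$. Finally, the first fixed set of upper choices occurs with probability $\prod_{j>i}M_j^{-N_j}$. Multiplying these two bounds by $q$ gives $p_{i-1}\ge\beta_{i-1}$.

**Step 5: decoding.** For every $e$ there is now a value $y_e$ such that the event $\mathcal Y=\{\lambda=y_e\}$ has probability at least $\beta$. For $i\in[r]$, let $\mathcal L_i$ be the event that $i$ belongs to every $S_j$, and $\mathcal R_i$ the event that it belongs to none.

The events $\mathcal L_i$ are independent, each with probability $2^{-N}$. Bessel's inequality gives
$$\sum_{i=1}^r\big(\Pr[\mathcal Y\mid\mathcal L_i]-\Pr[\mathcal Y]\big)^2\le2^N,$$
and likewise for the $\mathcal R_i$. As $r>2^{N+3}/\beta^2$, some position $i$ has both conditional probabilities at least $\beta/2$. Fix a position $i$ that has this property for at least a $1/r$ fraction of all $e$.

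Sample the tests in the other positions. Sample one tournament conditioned on $\mathcal L_i$, and independently one conditioned on $\mathcal R_i$. In the first, the selected $a$ depends on $e_i$ only through $u_{e_i}$, and we assign its $i$-th letter to that question. In the second, the selected $a'$ depends on $e_i$ only through $u'_{e_i}$, and we do the same.

If both verdicts equal $y_e$, then $\pi_{e_i}(a_i)=a'_i$. So the expected fraction of satisfied tests is at least $\beta^2/(4r)>\sigma$. ∎

## 5 An $\Omega(k)$ hardness of approximation

We describe one graph that serves both here and in Section 6. Its parameters are positive integers $c,d,\ell$, with $\ell$ odd and $k=d\ell$.

Let $P=\{0,\dots,\ell\}^d$, with the $\ell_1$ distance. Writing each coordinate in unary, in a *block* of $\ell$ bits, identifies $P$ isometrically with a subset of $\{0,1\}^k$. For a sequence $x$ indexed by $\mathbb Z_m$, its *rotation* $x^{+s}$ is given by $(x^{+s})_a=x_{a+s}$.

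We first need distributions on $P$ that vary continuously and can be traversed slowly.

LEMMA 5.1. *There are $\eta=\eta(d)>0$ and distributions $\mu_p$ on $P$, continuous in $p\in[0,\ell]^d$, with the following properties.*

*(a) Every $q$ in the support of $\mu_p$ satisfies $|q_i-p_i|<1$ for all $i$.*

*(b) $\mu_p$ is the image of the uniform measure under a step function $\gamma_p:[0,1]\to P$ such that $|u-u'|\le\eta$ implies $|\gamma_p(u)-\gamma_p(u')|\le1$.*

*Proof.* Let $\nu_p(q)=\prod_i(1-|q_i-p_i|)_+$ be the law of independent rounding of $p$. Put $\omega=3^{-d}/2$, and let $\mu_p$ be proportional to $(\nu_p-\omega)_+$. Call $q$ *heavy* if $\nu_p(q)\ge2\omega$. A heavy point has $\mu_p(q)\ge\omega$. A point $q^*\in P$ nearest to $p$ is heavy, so $\mu_p$ is well defined and continuous. Property (a) is clear.

Changing one coordinate of a support point to that of $q^*$ does not decrease $\nu_p$. So the heavy points induce a connected subgraph of the grid. Any other support point has $\omega<\nu_p(q)<3^{-d}$, and hence has a factor below $1/3$. Changing that coordinate more than doubles $\nu_p$ and gives a heavy neighbor. The support therefore has a spanning tree in which every non-heavy point is a leaf attached to a heavy point.

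Walk around this tree, starting and ending at $q^*$. The walk makes fewer than $2^{d+1}$ visits. Divide $[0,1]$ into consecutive intervals, one per visit, sharing the mass $\mu_p(q)$ equally among the visits to $q$. This defines $\gamma_p$.

Every heavy interval is longer than $\eta=\omega/2^{d+1}$. So two numbers within $\eta$ lie in equal or consecutive intervals, or on the two sides of one non-heavy interval. In the last case they have the same image. ∎

LEMMA 5.2. *For all $\eta,\varepsilon>0$ and all sufficiently large $m$, any two rotation-invariant measurable sets $A,B\subseteq[0,1]^{\mathbb Z_m}$ of measure at least $\varepsilon$ contain points within distance $\eta$ of each other.*

*Proof.* Otherwise $F=\min\{1,\mathrm{dist}(\cdot,A)/\eta\}$ is 0 on $A$ and 1 on $B$, so its spread is at least $\varepsilon^2$. By symmetry its influences are equal, so each is at most $1/(\eta m)$ by Lemma 2.3(a). For large $m$ this contradicts Lemma 2.3(b). ∎

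**The construction.** Choose an even $m$ satisfying Lemma 5.2 for $\eta(d)$ and $\varepsilon=2^{-k}/(16k)$. Take a phase instance from Theorem 4.1 with this $m$, with $L=mk$, and with $C=2^{k|P|^m}$.

Call $x,y\in P^{\mathbb Z_m}$ *close* if $|x_a-y_a|\le c$ for all $a$. The graph $G$ has node set $P^{\mathbb Z_m}\times Z$ and two kinds of edges. Loops are omitted.

1. Join $(x,z)$ to $(y,z)$ if $x$ and $y$ are close and differ only at even indices, or only at odd indices.
2. Join $(x^{+s},z)$ to $(x,z')$ for every $x$ and every triple $(z,z',s)$.

LEMMA 5.3. *If the phase instance is positive, then $G$ has a labeling of cost at most $c$ in which, for every node $(x,z)$ and every $i$, bit $i$ of the label equals bit $i$ of some $x_a$.*

*Proof.* Cut $\mathbb T$ into $mk$ equal half-open arcs, numbered from 0. Define $\psi_x:\mathbb T\to\{0,1\}^k$ as follows. On arc $ak+j$, where $0\le j<k$, take the first $j$ bits from $x_{a+1}$ and the rest from $x_a$. The values on consecutive arcs differ in at most one bit, and $\psi_{x^{+s}}(u)=\psi_x(u+s/m)$.

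Label $(x,z)$ with $\psi_x(\phi(z))$. Along an edge of the first kind, at most one of the two entries $x_a,x_{a+1}$ in use changes, so the cost is at most $c$. The ends of an edge of the second kind are labeled $\psi_x(\phi(z)+s/m)$ and $\psi_x(\phi(z'))$. The two arguments are within $1/(mk)$, so the cost is at most 1. ∎

LEMMA 5.4. *Suppose that the phase instance is negative, and that $f$ is a labeling of $G$ by $\{0,1\}^k$ of cost $\Delta$. Then there are $g:P^{\mathbb Z_m}\to\{0,1\}^k$ and $p\in[0,\ell]^d$ with the following properties.*

*(a) Each $g(x)$ equals $f(y,z)$ for some rotation $y$ of $x$ and some $z$.*

*(b) $|g(x)-g(y)|\le3\Delta$ whenever $x$ and $y$ are close.*

*(c) Let $\Gamma_i(p)$ be the expected number of ones in block $i$ of $g(x)$, for $x\sim\mu_p^{\,m}$. All but at most $6\Delta$ of the $d$ blocks satisfy $p_i\in\{0,\ell\}$ and $|\Gamma_i(p)-p_i|>\ell/2$.*

*Proof.* **Symmetry.** Color $z$ by the function $f(\cdot,z)$. This uses at most $C$ colors. Let $g_0$ be the color of a class that contains triples of all shifts.

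Edges of the second kind give $|g_0(x^{+s})-g_0(x)|\le\Delta$ for all $x$ and $s$. Two edges of the first kind give $|g_0(x)-g_0(y)|\le2\Delta$ for close $x,y$.

Let $g(x)$ be the value of $g_0$ on a fixed representative of the rotation class of $x$. Then $g$ is rotation-invariant and satisfies (a). For close $x,y$ with representatives $x^{+s},y^{+s'}$, passing through $y^{+s}$ gives (b).

**Typical outputs are near each other.** Fix any $p$, and let $x,y\sim\mu_p^{\,m}$ be independent. Call a string *common* if $g(x)$ equals it with probability at least $\varepsilon$.

Consider the preimages of two common strings under the map $\theta\mapsto g\big((\gamma_p(\theta_a))_{a\in\mathbb Z_m}\big)$. They are rotation-invariant, so they contain points within $\eta$ of each other. By Lemma 5.1(b), these points give close sequences. Thus any two common strings are within $3\Delta$, and
$$\mathbb E|g(x)-g(y)|\le3\Delta+2\cdot2^k\varepsilon\cdot k=3\Delta+\tfrac18.\tag{5}$$

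**A balanced distribution.** Map $p$ to the point whose $i$-th coordinate is $p_i+\ell/2-\Gamma_i(p)$, truncated to $[0,\ell]$. This map is continuous, so Brouwer's theorem gives a fixed point $p$.

Call block $i$ *balanced* if $\Gamma_i(p)=\ell/2$. Every other block has $p_i=0$ and $\Gamma_i(p)>\ell/2$, or has $p_i=\ell$ and $\Gamma_i(p)<\ell/2$. It remains to count the balanced blocks.

Let $X,X'$ be the numbers of ones in a balanced block of $g(x)$ and $g(y)$. Put $q_j=\Pr[X\ge j]$ for $1\le j\le\ell$. Since $\sum_jq_j=\ell/2$ is half an odd integer,
$$\mathbb E|X-X'|=\sum_j2q_j(1-q_j)\ge\sum_j\min\{q_j,1-q_j\}\ge\tfrac12 .$$
So each balanced block contributes at least $1/2$ to the left side of (5). Their number is at most $6\Delta+1/4$, and hence at most $6\Delta$. ∎

THEOREM 5.5. *For every fixed $k>6$, it is NP-hard to distinguish $OPT\le1$ from $OPT\ge k/6$ for graph labeling with $k$ binary attributes. The same holds for packing $k$ multicuts.*

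*Proof.* Take $c=\ell=1$ and $d=k$. Prescribe attribute $i$ at $(x,z)$ whenever all the $x_a$ agree in bit $i$, giving it that value. In the positive case, Lemma 5.3 gives a solution of cost at most 1.

In the negative case, apply Lemma 5.4 to any solution. If $p_i\in\{0,1\}$, then all entries of $x\sim\mu_p^{\,m}$ have bit $i$ equal to $p_i$, by Lemma 5.1(a). By Lemma 5.4(a) so does $g(x)$, and thus $\Gamma_i(p)=p_i$. So no block satisfies the condition in Lemma 5.4(c), and $k\le6\Delta$.

The reduction in Section 2 gives the statement for multicut packing. ∎

## 6 The label extension problem

With complete prelabels, one can do much better than ratio $k$.

**The algorithm.** Fix a default symbol for every attribute. Components without a prelabeled node receive the default string. For any other node $v$, let $r(v)$ be its distance to a nearest prelabeled node. Copy the label of that node, and overwrite the first $\min\{k,s\cdot r(v)\}$ attributes with default symbols. Try all $s\in\{0,\dots,k\}$ and return the best labeling.

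THEOREM 6.1. *On every graph, the algorithm returns a solution of cost at most $6\sqrt{k\cdot OPT}$.*

*Proof.* Prelabeled nodes keep their labels. If $OPT=0$, then $s=0$ gives cost 0. Otherwise take $s=\lceil\sqrt{k\cdot OPT}\,\rceil$, and consider an edge $uv$ with $r(u)\le r(v)$.

If $r(u)\ge k/s$, then both ends receive the default string. If not, the two copied nodes are within distance $2k/s+2$, so their labels differ in at most $(2k/s+2)\,OPT$ attributes. Overwriting a common prefix does not increase this number, and the longer prefix adds at most $s$. Since $1\le OPT\le k$, the total is at most $6\sqrt{k\cdot OPT}$. ∎

THEOREM 6.2. *For all fixed integers $c\ge1$ and $k>36^2c$, it is NP-hard to distinguish $OPT\le c$ from $OPT\ge\sqrt{ck}/36$ for label extension with $k$ binary attributes.*

*Proof.* Let $\ell$ be the largest odd integer not exceeding $\sqrt{k/c}$, and let $d=c\ell$. Then $d\ell\le k$ and $d\ge\sqrt{ck}/3$. Build $G$ with $d\ell$ attributes. Extra attributes that are 0 on all prelabeled nodes do not affect the optimum, so we ignore them.

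Whenever $x$ is a constant sequence $(q,\dots,q)$, prelabel $(x,z)$ with $q$. The positive case follows from Lemma 5.3.

In the negative case, apply Lemma 5.4 to any solution. Let $q$ be $p$ rounded down in every coordinate. Each entry of $x\sim\mu_p^{\,m}$ is within distance $d=c\ell$ of $q$. So $x$ can be turned into $(q,\dots,q)$ in $\ell$ steps between close sequences. By Lemma 5.4(a) and (b), $|g(x)-q|\le3\Delta\ell$. Taking expectations,
$$\sum_{i=1}^d|\Gamma_i(p)-q_i|\le3\Delta\ell .$$

A block that satisfies the condition in Lemma 5.4(c) has $q_i=p_i$ and contributes more than $\ell/2$ to this sum. So at most $6\Delta$ blocks satisfy the condition, and at most $6\Delta$ do not. Hence $\Delta\ge d/12\ge\sqrt{ck}/36$. ∎

COROLLARY 6.3. *Unless P = NP, the best ratio achievable in polynomial time for label extension with $k$ attributes is $\Theta(\sqrt k)$.*

**Edit distance.** Suppose instead that the prelabels are strings of length at most $k$, and that cost is measured by unit-cost edit distance. In the algorithm, keep only the first $\max\{0,k-s\cdot r(v)\}$ symbols of the copied string. One edit changes a prefix of given maximum length by at most two edits. So the same analysis gives cost $O(\sqrt{k\cdot OPT})$.

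For hardness over the alphabet $[k]$, encode a bit vector as the increasing list of the positions of its ones. This does not expand distances. Decoding any string as the set of symbols that occur in it expands distances by at most a factor of 2. So for $k>72^2c$, it is NP-hard to distinguish $OPT\le c$ from $OPT\ge\sqrt{ck}/72$.

## 7 An $\Omega(k)$ integrality gap

The fixed-point argument also gives a small explicit gap instance. Let $V=\{0,\dots,k\}^k$, and join two nodes if they differ by at most 1 in every coordinate. Prescribe the binary attribute $i$ to be 0 where $v_i=0$, and 1 where $v_i=k$.

Giving value 1 the probability $v_i/k$ is a solution of cost 1 to the assignment LP. The lengths $|u_i-v_i|/k$ are a solution of cost 1 to the multicut LP.

Now let $f$ be an integral solution. For $p\in[0,k]^k$, let $\Gamma(p)$ be the mean of $f$ under independent rounding of $p$. Then $\Gamma_i=0$ where $p_i=0$, and $\Gamma_i=1$ where $p_i=k$. As in Lemma 5.4, Brouwer's theorem gives a point $p$ with $\Gamma(p)=(\frac12,\dots,\frac12)$.

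Two independent roundings of this $p$ are equal or adjacent, and their labels have expected distance $k/2$. So both programs have gap at least $k/2$. Since $n=(k+1)^k$, this is $\Omega(\log n/\log\log n)$.

## 8 Extensions to minor-free graphs

Fix a graph $H$. In this section $k\ge2$, and hidden constants depend only on $H$.

LEMMA 8.1 (from [8]). *There are positive integers $\kappa,D$, depending only on $H$, with the following property. Given an $H$-minor-free graph with nonnegative edge lengths and $r>0$, one can find $\kappa$ partitions of its nodes in polynomial time such that:*

- *any two nodes in a common cluster are at distance at most $Dr$ in the graph;*
- *every ball of radius $r$ lies inside a cluster of at least one partition.*

*Proof.* A *chop* cuts each current component into annuli of width $4r$ around a root, starting at some offset. Klein, Plotkin and Rao [8] show that after a number of rounds depending only on $H$, with arbitrary offsets, all components have diameter $O(r)$ in the original metric. Take one partition for every way of choosing offset $0$ or $2r$ in each round. In each round, one of the two offsets leaves a given ball of radius $r$ intact. ∎

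Our algorithm repairs a labeling at smaller and smaller scales. It uses a repair operation that does not expand distances, so the losses at different scales add up instead of multiplying.

Fix target values for some of the attributes. For a label $a$, let $W(a)$ be the set of attributes that miss their targets. Let $\mathrm{fix}_s(a)$ be the label obtained by correcting the $s$ smallest members of $W(a)$, or all of them if there are fewer.

LEMMA 8.2. $|\mathrm{fix}_s(a)-\mathrm{fix}_{s'}(a')|\le|a-a'|+|s-s'|$.

*Proof.* Raising $s$ by one changes at most one attribute. So it suffices to treat $s=s'$ and labels $a,a'$ that differ in one attribute $i$. If the same positions are corrected in both, the results differ at most in $i$. Otherwise we may assume that $W(a')=W(a)\cup\{i\}$ with $i\notin W(a)$, and that $i$ is corrected in $a'$. Then the results agree at $i$, and they differ at most at the $s$-th member of $W(a)$. ∎

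**The algorithm.** Let $x$ be a solution to the assignment LP of value at most $\zeta$, where $\zeta$ is a positive integer. Put
$$J=\lceil\log_2k\rceil,\qquad\delta=\frac1{8J},\qquad r_j=2^{J-j},\qquad\theta_j=\tfrac34+2j\delta,\qquad\rho=3\kappa D\zeta/\delta .$$
Start with a constant labeling $f$. In stage $j=1,\dots,J$, make one *pass* for each of the $\kappa$ partitions at scale $r_j$, with unit edge lengths. In a pass, treat each cluster $K$ as follows.

1. Pick a node $u\in K$. Whenever $x^i_u$ gives some value probability at least $\theta_{j-1}+\delta$, make that value the target of attribute $i$.
2. For each $v\in K$, replace $f(v)$ by $\mathrm{fix}_{s(v)}(f(v))$, where $s(v)=\rho\cdot\min\{r_j,\ \mathrm{dist}(v,V\setminus K)-1\}$.

At the end, write in all prescribed values.

THEOREM 8.3. *On $H$-minor-free graphs, the algorithm returns a solution of cost $O(\zeta\log^2k)$.*

*Proof.* Say that attribute $i$ is *$j$-wrong* at $v$ if $x^i_v$ gives probability at least $\theta_j$ to a value other than $f_i(v)$. Put $B_j=Dr_j\zeta/\delta$. We claim that after stage $j$, at most $\kappa B_j$ attributes are $j$-wrong at any node. For $j=0$ this holds because $B_0\ge k$.

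**Progress.** Fix a stage $j$ and a node $v$. Call attribute $i$ *stray* if, in some pass of the stage, $x^i_v$ and $x^i_u$ differ by more than $\delta$ on some value. Here $u$ is the node picked in the cluster of $v$. Since $u$ is within distance $Dr_j$ of $v$, there are at most $\kappa B_j$ stray attributes.

Let $i$ be any other attribute. Every target that it receives at $v$ has probability at least $\theta_{j-1}>1/2$ under $x^i_v$, so all its targets in this stage coincide. If it misses its target in some pass, then it was $(j-1)$-wrong at the start of the stage. So in every pass,
$$|W(f(v))|\le\kappa B_{j-1}+\kappa B_j=3\kappa B_j=\rho r_j .$$

In some pass, the ball of radius $r_j$ around $v$ lies inside the cluster of $v$. Then $s(v)=\rho r_j$, and all targets are met. Suppose that a non-stray attribute has a value of probability at least $\theta_j$ at $v$. That value is its target in this pass, and it is kept in later passes of the stage. Hence only stray attributes are $j$-wrong after the stage, which proves the claim.

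**Solution cost.** In each pass, both ends of an edge between clusters have $s=0$, so its cost is unchanged. Along an edge inside a cluster, $s$ changes by at most $\rho$. By Lemma 8.2, its cost grows by at most $\rho$.

Since $\theta_J=1$, the final step changes at most $\kappa B_J$ attributes at each node. The total cost is at most $J\kappa\rho+2\kappa B_J=O(\zeta\log^2k)$. ∎

COROLLARY 8.4. *For every fixed $H$, graph labeling and multicut packing on $H$-minor-free graphs have deterministic polynomial-time $O(\log^2k)$-approximation algorithms.*

*Proof.* We may assume $OPT\ge1$. For graph labeling, apply Theorem 8.3 to an optimal LP solution.

For multicut packing, solve the multicut LP. Let $z^*$ be its value and $d_i$ the shortest-path distance under the lengths $x^i$. Put $r=1/(4D)$. Add to $F_i$ every edge with $x^i_e>r$, which creates load at most $z^*/r$. Call the other edges *$i$-short*.

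Apply Lemma 8.1 to the lengths $x^i$ at scale $2r$. The clusters have $d_i$-diameter at most $1/2$. For each of the $\kappa$ partitions, let $\partial$ be the set of ends of $i$-short edges that join different clusters. Create a binary attribute with fractional value $\min\{1,d_i(v,\partial)/r\}$ at $v$, and prescribe it wherever this value is 0 or 1.

We now have $\kappa k$ attributes and a fractional solution of value at most $\kappa z^*/r$. Round it by Theorem 8.3, and add to $F_i$ every edge on which one of the attributes created for $i$ changes. The load is $O(\max\{1,z^*\}\log^2k)$.

To check feasibility, consider a path from a node $v$ that avoids $F_i$. In one of the partitions for $i$, the ball of radius $2r$ around $v$ lies inside a cluster. Then $d_i(v,\partial)>r$, so the corresponding attribute equals 1 at $v$, and hence along the whole path. The path therefore avoids $\partial$. Its edges are $i$-short, so it stays in one cluster and cannot join a pair of $M_i$. ∎
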